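\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\mcc}{\textsc{mcc}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\VC}{VC}

\begin{document}
\title{When Do Critiques Help?\\
A Trichotomy for Coactive Critiquing with Boolean Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Coactive Critiquing, a user corrects the recommendations of a system and
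sometimes names a criterion behind her correction. We determine exactly when
such critiques make preferences learnable. Our user has arbitrarily many Boolean
criteria from some language, with weights of bounded $\ell_1$ norm, and contexts
are adversarial. She picks her critique by any rule that depends only on the
relative weights of the criteria favoring the correction. If the language has
finite Littlestone dimension, the worst-case average regret vanishes without
critiques. Otherwise it can be made to vanish if and only if the language has
finite VC dimension and the rule is \emph{inclusive}: groups of criteria with a
given share of the weight are mentioned with probability bounded away from zero.
Naming the most important criterion is not inclusive. Naming a criterion with
probability proportional to its weight is, and $K$ such critiques give average
regret $O(\sqrt{d/K}\,\log K)$ for noiseless corrections, where $d$ is the dual
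VC dimension. On no language of infinite Littlestone dimension does any rule
beat the rate $K^{-1/2}$. For languages such as rectangles and halfplanes we
bound the number of critiques required under every rule, tightly up to
logarithms and a constant rescaling of the accuracy. Whenever critiques are
needed and suffice, our upper bounds are attained by one simple algorithm that
knows neither the language nor the rule.
\end{abstract}

\section{Introduction}

Preference elicitation aims at finding out what a user wants by interacting with
her. In Coactive Learning~\citep{sj15} the system proposes a configuration, for
instance a trip, and the user edits it into a somewhat better one. The learner
must be handed the features of the utility in advance. \citet{teso17} lifted
this requirement with Coactive Critiquing, where the system may also ask
\emph{why} the edit is an improvement. The answer, such as ``no transfers longer
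than two hours'', becomes a new feature.

Their work leaves three basic questions open. First, what do critiques achieve
that could not be achieved by giving the learner every candidate criterion from
the start? Second, how should the user choose among the many reasons she may
have? Teso et al.\ regard the reason with the largest contribution as the ideal
answer, and simulate a fallible user by drawing a reason at random. Third, how
many critiques are needed? Their regret bound contains the utility carried by
the features not yet acquired, and this term is not shown to vanish.

In this paper we answer these questions for Boolean criteria with weights of
bounded $\ell_1$ norm, in adversarially chosen contexts. We do not bound the
number of criteria, so those that the user ever mentions may carry a negligible
part of her utility. We consider every \emph{language} from which the criteria
may be drawn, and every \emph{rule} that selects a critique based on the
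relative weights of the available reasons. Our main result,
Theorem~\ref{thm:main}, sorts all pairs of a language and a rule into three
classes, according to whether the worst-case average regret can be driven to
zero:
\begin{center}
\begin{tabular}{l|cc}
Language & Inclusive rule & Any other rule\\ \hline
finite Littlestone dimension & no critiques needed & no critiques needed\\
infinite Littlestone, finite VC dimension & critiques needed and sufficient & impossible\\
infinite VC dimension & impossible & impossible
\end{tabular}
\end{center}
A rule is inclusive if, for every $\eps>0$, any group of reasons holding an
$\eps$ share of their total weight is mentioned with probability at least some
$\delta(\eps)>0$.

Good critiques therefore move the boundary of adversarial preference learning
from the Littlestone dimension, which governs online learning, to the VC
dimension, which governs statistical learning. The middle row contains the usual
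constraints on continuous attributes: thresholds, rectangles and linear
inequalities. In that row the roles of the two users of Teso et al.\ are
reversed. The ideal user cannot be learned from, even if she explains every
edit. The fallible one attains, up to a logarithm, the best rate in the number
of critiques that any rule allows.

The result is also quantitative. Up to logarithms, $d/(\eps\,\delta(\eps))$
critiques suffice for average regret $O(\eps)$ plus the usual noise term, where
$d$ is the dual VC dimension of the language. The factor
$1/(\eps\,\delta(\eps))$ is necessary for every rule as soon as the language can
express intervals.

We next discuss earlier work. The Method section defines the model and presents
the algorithm and the main theorem. The Worst-Case Evaluation section proves the
lower bounds. The upper bounds are proved in the appendices, after some closing
remarks.

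\section{Related Work}

Coactive Learning and the notion of $\alpha$-informative feedback are due to
\citet{sj15}. The special case in which the user returns an optimal
configuration is online inverse linear optimization, where the regret is now
known to be bounded independently of the horizon, with optimal dependence on the
dimension~\citep{cai26,sakaue26,gupta26}. These results take the feature map as
given. The protocol studied here, and the two rules that motivate our general
definition, come from \citet{teso17}. \citet{boutilier10} elicit user-defined
features together with a utility, using heuristic query strategies. Criteria are
now also extracted from verbal feedback to evaluate and train language
models~\citep{ye26,yoshida26}.

The closest theory is that of discriminative feature feedback~\citep{dasgupta18},
where a teacher justifies a label with a feature that separates two examples.
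\citet{baroz25} characterize the realizable mistake bound for general classes of
teachers, and give a class of infinite Littlestone dimension that is learned
with one mistake. There the target is a single feature, which the first
explanation reveals. Our target is a sum of arbitrarily many conflicting
features, most of which stay hidden. This also separates our setting from the
infinite attribute model~\citep{blum92}, where each example lists all of its
active attributes.

Our results have analogues elsewhere. Random counterexamples can be far more
useful than adversarial ones in learning from equivalence
queries~\citep{angluin17,braverman26}. Public data move the boundary of private
learning from the Littlestone to the VC dimension~\citep{abm19}. Finally, an
independent sample of the features approximates a weighted sum of
them~\citep{rahimi08}. Critiques are not such a sample. They only show features
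that favor the edit, with unknown probabilities, and each edit may depend on all
earlier critiques. Handling this is the main technical step of the paper.

\section{Method}

We write $a^+=\max\{a,0\}$, and $\one[\cdot]$ for indicators. The catalogue
$\calX$ is an arbitrary set, and a \emph{language} is a nonempty set $\calH$ of
features $\calX\to\{0,1\}$. Its VC dimension $\VC(\calH)$ is the largest number
of configurations on which the features realize all binary patterns. Its
Littlestone dimension $\Ldim(\calH)\ge\VC(\calH)$ is the optimal mistake bound
for learning a single feature online~\citep{littlestone88}. Its \emph{dual} VC
dimension is the largest number of features on which the configurations realize
all binary patterns. It is finite if and only if $\VC(\calH)$
is~\citep{assouad83}. If it is at most $d$, the configurations realize at most
$(M+1)^d$ patterns on any $M$ features~\citep{sauer72}.

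\paragraph{Coactive Learning.}
The user has utility
\[
u(x)=\sum_{i=1}^m w_i\,\phi_i(x),\qquad \phi_i\in\calH,\qquad \sum_{i=1}^m|w_i|\le1,
\]
where $m$ is finite but arbitrary. The learner knows neither $m$, nor the
weights, nor the features. In round $t=1,\dots,T$ it receives a \emph{context},
which is a nonempty set $\calX^t\subseteq\calX$ of feasible configurations, and
recommends $x^t\in\calX^t$. The user returns an improvement
$\bar x^t\in\calX^t$. Contexts and improvements may depend arbitrarily on the
past. For a fixed $\alpha\in(0,1]$, the slack $\xi^t$ is defined by
\begin{equation}\label{eq:alpha}
u(\bar x^t)-u(x^t)=\alpha\Big(\max_{x\in\calX^t}u(x)-u(x^t)\Big)-\xi^t .
\end{equation}
We call the left-hand side the \emph{gain}, and the user \emph{noiseless} if
always $\xi^t\le0$. The average regret is
\[
REG_T=\frac1T\sum_{t=1}^T\Big(\max_{x\in\calX^t}u(x)-u(x^t)\Big).
\]
\citet{teso17} present their method for a constant context and note that it
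extends to varying ones. For regret the varying case is the substantive one:
with a constant context and a noiseless user, recommending the last improvement
already gives $REG_T\le1/(\alpha T)$.

\paragraph{Critiquing rules.}
The \emph{pros} of round $t$ are the indices $i$ with
$w_i(\phi_i(\bar x^t)-\phi_i(x^t))>0$. The \emph{share} of a pro is $|w_i|$
divided by the total absolute weight of the pros. After seeing $\bar x^t$, the
learner may ask for a critique. If there are pros, the user names one of them,
and the learner obtains the function $\phi_i$, but not its weight. Otherwise
she names nothing.

A \emph{rule} $\calR$ maps each finite vector $s$ of positive shares summing to
one to a distribution $\calR(s)$ on its indices, and commutes with permutations
of the indices. The user draws her critique from $\calR(s)$ with fresh
randomness. The \emph{modulus} of the rule is
\[
\delta(\eps)=\inf\Big\{\sum_{i\in S}\calR(s)_i\;:\;s\text{ and }S\text{ such that }
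\sum_{i\in S}s_i\ge\eps\Big\},\qquad 0<\eps\le1 .
\]
The rule is \emph{inclusive} if $\delta(\eps)>0$ for all $\eps$. Long vectors of
equal shares show that $\delta(\eps)\le\eps$ for every rule.

The \emph{proportional} rule $\calR(s)=s$ has $\delta(\eps)=\eps$. It is the
simulated user of \citet{teso17}, with the sampling restricted to positive
contributions. Their \emph{ideal} user picks a largest share, breaking ties
uniformly. This rule has $\delta(\eps)=0$ for all $\eps<1$, because one large
reason masks any number of smaller ones. A user who follows the proportional
rule with probability $\lambda$, and the ideal one otherwise, has
$\delta(\eps)=\lambda\eps$ for $\eps<1$. Among the rules
$\calR(s)_i\propto s_i^{\,r}$, only $r=1$ is inclusive. Indeed, if one half of
the weight is split into $n$ equal shares and the other into $n'$, the two
halves are mentioned at odds $(n/n')^{1-r}$.

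\begin{algorithm}[tb]
\caption{\label{alg:mcc} Multiplicative Coactive Critiquing, with horizon $T$ and
a budget of $K$ critiques, $3\le K\le T$. The pool $\calP$ is a list of weighted
features and may contain repetitions.}
\begin{algorithmic}[1]
\Procedure{MCC}{$T,K$}
  \State $\calP\gets\emptyset,\;\;k\gets0,\;\;\theta\gets(\ln K)/\sqrt K$
  \For{$t=1,\dots,T$}
    \State $x^t\gets\argmax_{x\in\calX^t}\sum_{h\in\calP}v_h\,h(x)$
    \State $\bar x^t\gets\textsc{QueryImprovement}(x^t)$
    \If{$k<K$ and a fresh coin of bias $K/(2T)$ shows heads}
      \State $k\gets k+1$
      \State $v_h\gets v_h\big(1+\frac\theta2(h(\bar x^t)-h(x^t))\big)+1$ for all $h\in\calP$
      \State $\phi\gets\textsc{QueryCritique}(x^t,\bar x^t)$
      \If{a feature $\phi$ was named}
        \State $h\gets$ whichever of $\phi$ and $1-\phi$ equals $1$ at $\bar x^t$
        \State append $h$ to $\calP$ with weight $v_h=1$
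      \EndIf
    \EndIf
  \EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\paragraph{Multiplicative Coactive Critiquing.}
Our learner, \mcc, is shown in Algorithm~\ref{alg:mcc}. As in Coactive
Critiquing, each round requires one maximization of a weighted sum of the
acquired features. The perceptron step is replaced by the multiplicative update
of \citet{cms07}. The added unit of weight lets a feature recover from a bad
past, in the spirit of \citet{herbster98}. The algorithm makes no use of
$\calH$, $\calR$ or $\alpha$.

\paragraph{When to ask for critiques.}
\mcc\ asks at random times, as in label efficient prediction~\citep{cls05}, and
does not learn from the other rounds. Our lower bounds apply to every way of
timing the queries and to arbitrarily long horizons. Where they match the upper
bounds, neither a cleverer trigger nor more improvements can save more than
logarithmic factors in the worst case.

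\paragraph{Theoretical analysis.}
Fix $\calH$, $\calR$ and $\alpha$. Let $V(T,K)$ be the infimum, over randomized
learners that ask for at most $K$ critiques, of the supremum of $\E\,REG_T$ over
noiseless users and context strategies. These learners may know $\calH$,
$\calR$, $\alpha$ and $T$, and have unlimited computing power. Thus $V(T,0)$ is
the best that can be achieved by listing all candidate criteria in advance.

\begin{thm}\label{thm:main}
For every Boolean language $\calH$, rule $\calR$ and $\alpha\in(0,1]$:
\begin{enumerate}
\item[(a)] If $\Ldim(\calH)<\infty$, then $V(T,0)\to0$ as $T\to\infty$.
\item[(b)] If $\Ldim(\calH)=\infty$, $\VC(\calH)<\infty$ and $\calR$ is
inclusive, then $\sup_{T\ge K}V(T,K)\to0$ as $K\to\infty$, while
$V(T,K)\ge1/(288\sqrt K)$ for all $K\ge1$ and $T\ge3\sqrt K$.
\item[(c)] In all remaining cases there is $c>0$ such that $V(T,K)\ge c$ for all
$T\ge3$ and all $K$, including $K=T$.
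\end{enumerate}
\end{thm}

Part (a) follows from standard tools, see Appendix~B. The positive half of (b)
is a consequence of the next theorem, which also covers noisy improvements.

\begin{thm}\label{thm:upper}
Let $\calH$ have dual VC dimension at most $d$, where $d\ge1$. Let
$3\le K\le T$, and let $\eps\in(0,1]$ satisfy
\begin{equation}\label{eq:budget}
\eps\,\delta(\eps)\,K\;\ge\;d\ln^2K .
\end{equation}
Then, for every user with features in $\calH$ who follows $\calR$, and every
context strategy, \mcc\ satisfies
\[
\E\,REG_T\le\frac{400\,\eps}{\alpha}+\frac1{\alpha T}\,\E\sum_{t=1}^T\xi^t .
\]
In particular, under the proportional rule the bound holds with
$\eps=\sqrt{d/K}\,\ln K$.
\end{thm}

The proof is in Appendix~A. The multiplicative update ensures that no feature,
once named, favors the later improvements much more often than it opposes them.
The difficulty is to transfer this property to the features that are never
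named. A union bound over all sequences of edits is too expensive, because
describing $K$ edits takes more bits than $K$ critiques can pay for. We show
that a random \emph{sketch} of only $O(\eps^{-1}\ln K)$ edits is enough.

Three extensions come at no cost. On a finite catalogue the dual VC dimension is
at most $\log_2|\calX|$, so the criteria may be arbitrary. The theorem also holds
if the user applies her rule only to the pros she has not named before, as noted
in the proof. Finally, under the proportional rule the features may take values
in $\{0,1/L,\dots,1\}$. Such a feature is the average of its $L$ level sets
$\one[\phi\ge l/L]$. If the learner keeps a uniformly random level set among those
separating $x^t$ from $\bar x^t$, it simulates the proportional rule on level
sets. The bound then holds with their dual VC dimension, whatever the value of
$L$.

\section{Worst-Case Evaluation}

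We say that $\calH$ \emph{contains} a class $\calH'$ of Boolean functions on
$\calX'$ if there is a map $\iota:\calX'\to\calX$ such that every member of
$\calH'$ equals $\phi\circ\iota$ for some $\phi\in\calH$. The language \emph{has
$D$ dials} if, for every $n$, it contains the thresholds $\one[x_j\ge a]$ on
$\{0,\dots,n\}^D$, with $1\le j\le D$ and $1\le a\le n$. It \emph{has intervals}
if, for every $n$, it contains the functions $\one[a\le x\le b]$ on
$\{0,\dots,n\}$, with $1\le a\le b\le n$.

A language of infinite Littlestone dimension has one dial. This is a theorem of
Shelah, see Theorem~3 of \citet{almm19}. A language of infinite VC dimension
contains every finite class, so it has $D$ dials for all $D$.

\begin{thm}\label{thm:lower}
For every rule, every $\alpha\in(0,1]$ and every $\eps\in(0,1]$:
\begin{enumerate}
\item[(i)] If $\calH$ has $D$ dials, $K\ge D$ and $T\ge3\sqrt{K/D}$, then
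$V(T,K)\ge\sqrt{D/K}\,/\,288$.
\item[(ii)] If $\calH$ has one dial and $\delta(\eps)K<1/2$, then
$V(T,K)\ge\eps/64$ for all $T$.
\item[(iii)] If $\calH$ has intervals, $\eps\,\delta(\eps)K<1/2$ and $T\ge2/\eps$,
then $V(T,K)\ge\eps/256$.
\end{enumerate}
\end{thm}

This supplies the rest of Theorem~\ref{thm:main}. The lower bound in (b) is (i)
with $D=1$. In case (c), either $\VC(\calH)=\infty$, and we use (i) with $D=K$,
or $\calH$ has a dial and $\delta(\eps)=0$ for some $\eps$, and we use (ii). The
case $K=0$ follows because $V$ is nonincreasing in $K$.

Theorem~\ref{thm:lower} also shows that Theorem~\ref{thm:upper} is nearly tight.
Halfspaces in $\mathbb R^D$ have $D$ dials and dual VC dimension $D$. For them,
with $\alpha$ fixed, the proportional rule gives regret of order $\sqrt{D/K}$ up
to a factor $\ln K$, and no rule does better. Axis-parallel rectangles in the
plane have intervals, and so do halfplanes (place the points on a parabola).
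Both languages have finite dual VC dimension. For them, under \emph{every} rule,
$\tilde O\big(1/(\eps\,\delta(\eps))\big)$ critiques suffice for regret
$400\eps/\alpha$, and $1/(2\eps\,\delta(\eps))$ are necessary for regret below
$\eps/256$ on long horizons.

\paragraph{User simulation.}
The three bounds share one construction. We work inside the contained class,
fixing one feature of $\calH$ for each of its members, so that a feature tells
the learner no more than the member it stands for. We use several copies of the
same threshold or interval. They can be made distinct by stretching the dial and
placing their left endpoints between two consecutive positions of the original.

The rounds are split into $G\le T$ consecutive phases, each of length at least
$T/(2G)$. Let $B=2D$ and $n=B^T$. On each dial, phase $g$ owns the segment
$[o_g,o_g+n]$, where $o_g=g(n+2)$. For each phase $g$ and dial $j$ we draw
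independent uniform digits $a_1,\dots,a_T\in\{0,\dots,B-1\}$ and define the
\emph{secret}
\[
\tau_{g,j}=o_g+1+\sum_{r=1}^T a_rB^{T-r}.
\]
Some features, called \emph{hidden}, have a secret as their left endpoint. All
other endpoints and all weights are fixed and may be known to the learner. A
secret is \emph{exposed} once one of its hidden features has been named.

In a round $t$ of phase $g$, let $J$ be the set of dials $j$ for which
$\tau_{g,j}$ is not exposed. We draw a fair bit $b$ and offer the context
$\{0,y\}$. Here $y_j=1$ for $j\notin J$, and for $j\in J$, using the digits of
$\tau_{g,j}$,
\[
y_j=o_g+\sum_{r<t}a_rB^{T-r}+(a_t+b)B^{T-t}.
\]
For $j\in J$, the position $y_j$ lies in the segment of phase $g$, and
$y_j\ge\tau_{g,j}$ if and only if $b=1$. The user returns a best configuration
of the context, so she is noiseless for every $\alpha$.

\begin{lem}\label{lem:hard}
Suppose that $u(y)-u(0)=(2b-1)\gamma|J|$ whenever $J\ne\emptyset$, for some
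$\gamma>0$. Suppose also that, given the past, each critique exposes a secret of
the current phase with probability at most $\pi$, where $\pi K\le GD/2$. Then
$V(T,K)\ge\gamma D/16$.
\end{lem}

\begin{proof}
After each round $t$, tell the learner the bit $b$, the $t$-th digit of every
secret, the index of the named feature, and all exposed secrets. The contexts,
improvements and sets of pros before round $t$ depend on an unexposed secret only
through its first $t-1$ digits. So, given what the learner knows, the $t$-th
digits of the unexposed secrets are independent and uniform. The context reveals
only the sums $a_t+b$ for $j\in J$. With probability at least $1-D/B=1/2$ they
all lie in $\{1,\dots,B-1\}$, and any such outcome is equally likely under $b=0$
and $b=1$. The conditional expected regret of the round is therefore at least
$\gamma|J|/4$.

The hidden features of phase $g$ vanish on all configurations offered in earlier
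phases, so they are not named before phase $g$. Let $N_g$ count the secrets of
phase $g$ exposed by the end of that phase. Then $\sum_g\E N_g\le\pi K\le GD/2$,
and
\[
\E\,REG_T\ge\frac1{2G}\sum_{g=1}^G\frac\gamma4\,(D-\E N_g)\ge\frac{\gamma D}{16}.
\]
Some fixed choice of the secrets attains at least this average.
\end{proof}

\paragraph{Equally important reasons.}
To prove (i), let $G=\lceil2\sqrt{K/D}\,\rceil\le3\sqrt{K/D}$ and
$\gamma=1/(6GD)$. On each dial $j$, place $G$ thresholds of weight $\gamma$ and
$G$ of weight $-\gamma$ at position $1$. For each phase $g$, add two thresholds
of weight $\gamma$ at $\tau_{g,j}$, and one of weight $-\gamma$ at each of $o_g$
and $o_g+n+1$. The absolute weights sum to one. The thresholds at position $1$
cancel, as do those of each earlier phase, so $u(y)-u(0)=(2b-1)\gamma|J|$.

All pros have equal shares, so every rule picks one uniformly. An edit in either
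direction has at least $GD$ pros, of which at most $2D$ are hidden features of
the current phase. Hence we can take $\pi=2/G$, and $\pi K\le GD/2$ by the choice
of $G$. Lemma~\ref{lem:hard} gives $V(T,K)\ge1/(96G)\ge\sqrt{D/K}/288$.

\paragraph{Neglected reasons.}
To prove (ii), choose shares $s$ and a set $S$ of total share $\bar s\ge\eps$
that is mentioned with probability $\pi$, where $\pi K\le1/2$. Let $G=D=1$. For
each index $i$ use a threshold of weight $s_i/2$, placed at the secret if
$i\in S$ and at position $1$ otherwise. Add a threshold of weight
$-(1/2-\bar s/4)$ at position $1$. The absolute weights sum to at most one, and
$u(y)-u(0)=(2b-1)\bar s/4$ while the secret is unexposed. Hidden features are
pros only when $b=1$ and the user edits $0$ into $y$, in which case the shares
are exactly $s$. Lemma~\ref{lem:hard} gives $V(T,K)\ge\eps/64$.

Asking the ideal user never to repeat herself does not help. Take $K$ shares
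equal to $1/(2K)$, and let $S$ consist of $2K$ further shares equal to $1/(4K)$.
None of her $K$ critiques falls in $S$, and the regret is at least $1/128$.

To prove (iii), let $D=1$ and $G=\lceil1/\eps\rceil\le2/\eps$. Choose $s$, $S$,
$\bar s\ge\eps$ and $\pi$ as above, now with $\pi K\le G/2$, and put
$c=1/(4G\bar s)$. The interval $[1,o_G+n]$ is used with weight $cs_i$ for each
$i\notin S$, and once more with weight $-c(1-\bar s)$. For each phase $g$, the
interval $[\tau_{g,1},o_g+n]$ is used with weight $cs_i$ for each $i\in S$, and
the interval $[o_g,o_g+n]$ with weight $-c\bar s/2$. Since $G\bar s\ge1$, the
absolute weights sum to at most $c\,(2+3G\bar s/2)\le1$. Again hidden features
are pros only when $b=1$ and the user edits $0$ into $y$, and then the shares are
$s$. Lemma~\ref{lem:hard} applies with $\gamma=c\bar s/2=1/(8G)$ and gives
$V(T,K)\ge\eps/256$. This completes the proof of Theorem~\ref{thm:lower}.

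\section{Conclusion}

We characterized the Boolean languages and the share-based rules for which
critiques make a user with arbitrarily many criteria learnable. What matters is
that her explanations be representative of her reasons. A user who always gives
her strongest reason can hide most of her utility in many small ones. This
suggests that interfaces should encourage varied explanations.

The results concern the worst case. The lower bounds use attributes whose
precision grows with the horizon, and users whose number of criteria may grow
with the budget. We have not optimized the constants or run experiments. Three
questions remain open: removing the logarithm from Theorem~\ref{thm:upper},
finding the exact number of critiques for each individual language, and
extending the characterization to arbitrary real-valued features.

\appendix
\section{Appendix A: Proof of Theorem~\ref{thm:upper}}

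We begin with a lemma about a single feature. Fix $K\ge3$, $p\in(0,1]$ and a
deterministic sequence $\Delta_1,\dots,\Delta_K\in\{-1,0,1\}$. Let
$z_1,\dots,z_K$ be independent Bernoulli variables of mean $p$, and call round
$r$ \emph{flagged} if $z_r=1$. Define
\begin{equation}\label{eq:f}
A_k=\sum_{r\le k}\Delta_r^+,\qquad
n_r=1+\sum_{l<r}z_l\Delta_l^+,\qquad
f_k=n_{k+1}\sum_{r>k}\frac{z_r\Delta_r}{n_r(n_r+1)} .
\end{equation}
The score $f_k$ depends on the sequence only through the flagged rounds. In its
positive terms $n_r$ takes the successive values $n_{k+1},n_{k+1}+1,\dots$, so
these terms telescope to at most $1$. Each negative term is at least $-1/2$.
Hence $-K\le f_k\le1$.

\begin{lem}\label{lem:score}
With $\E_z$ denoting expectation over the flags:
\begin{enumerate}
\item[(a)] $\displaystyle\sum_{k:\,\Delta_k=1}\E_zf_k\;\ge\;\frac12\sum_{r=1}^K\Delta_r-\frac{2\ln K}{p}$.
\item[(b)] Let $\theta\in[0,1]$. If $\Delta_k=1$ and
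$\sum_{r=k+1}^l(\Delta_r-\theta\Delta_r^+)\le1/p$ for all $l>k$, then
$\displaystyle\E_ze^{f_k}-1\le4\theta+\frac{8}{pA_k}$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the following identity for a binomial variable $j$ with parameters $A$ and $p$:
\begin{equation}\label{eq:binom}
\E\frac1{j+1}=\frac{1-(1-p)^{A+1}}{p(A+1)} .
\end{equation}

(a) The left-hand side equals $\sum_r\lambda_r\Delta_r$, where
\[
\lambda_r=p\,\E_z\frac{\sum_{k<r:\,\Delta_k=1}n_{k+1}}{n_r(n_r+1)} .
\]
Fix $r$, and let $A=A_{r-1}$ and $j=n_r-1$. Given $j$, the flagged rounds form a
uniform $j$-subset of the $A$ earlier rounds with $\Delta_k=1$. If $k$ is the
$l$-th of these $A$ rounds, then $\E_z[n_{k+1}\mid j]=1+jl/A$. So the numerator
has conditional mean $A+j(A+1)/2=(A+1)(j+2)/2-1$, which is also correct for
$A=0$. By \eqref{eq:binom},
\[
\lambda_r=\frac{1-(1-p)^{A+1}}2-p\,\E\frac1{(j+1)(j+2)},
\qquad\text{and so}\qquad
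0\le\frac12-\lambda_r\le\frac{(1-p)^{A+1}}2+\frac1{2(A+1)} .
\]
Over the rounds with $\Delta_r=1$, the count $A$ takes distinct values in
$\{0,\dots,K-1\}$. Therefore
$\sum_r(\frac12-\lambda_r)\Delta_r\le\frac12(1/p+1+\ln K)\le(2\ln K)/p$.

(b) For $k=K$ we have $f_k=0$, so assume $k<K$. Condition on $z_1,\dots,z_k$ and
write $n=n_{k+1}$. For $r>k$ let
\[
\gamma_r=\frac n{n_r(n_r+1)},\qquad b_r=1-e^{-\gamma_r},\qquad
\Delta'_r=\Delta_r-\theta\Delta_r^+ .
\]
Both $\gamma_r$ and $b_r$ are nonincreasing in $r$, lie in $[0,1/(n+1)]$, and are
determined by the flags before $r$. If $\Delta_r\le0$, then
$e^{\gamma_r\Delta_r}=1+\Delta_r'b_r$. If $\Delta_r=1$, concavity of the
logarithm and $\gamma_r-\gamma_r^2/2\le b_r\le\gamma_r$ give
\[
\ln(1+\Delta'_rb_r)\ge(1-\theta)\ln(1+b_r)\ge(1-\theta)(\gamma_r-\gamma_r^2)
\ge\gamma_r-\gamma_r\Big(\theta+\frac1{n+1}\Big).
\]
The $\gamma_r$ of the flagged rounds with $\Delta_r=1$ sum to at most one. Hence
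\[
e^{f_k}\le e^{\theta+1/(n+1)}\prod_{r>k}(1+z_r\Delta'_rb_r).
\]
Summation by parts and the hypothesis give
$p\sum_{r>k}\Delta'_rb_r\le b_{k+1}\le1/(n+1)$, for every outcome of the flags.
Thus
\[
e^{f_k}\le e^{\theta+2/(n+1)}\prod_{r>k}(1+z_r\Delta'_rb_r)\,e^{-p\Delta'_rb_r}.
\]
Each factor of the last product is nonnegative, and has mean at most one given
the earlier flags. So the conditional mean of $e^{f_k}$ is at most
$e^{\theta+2/(n+1)}\le1+4\theta+8/n$, where we used $e^y\le1+4y$ on $[0,2]$.
Finally $\E_z[1/n]\le1/(pA_k)$ by \eqref{eq:binom}.
\end{proof}

We now prove the theorem in six steps. Write $\delta=\delta(\eps)$, and set
\[
\beta=\frac{\delta}{2\eps}\le\frac12,\qquad p=\frac{\ln K}{4\eps K}.
\]
From \eqref{eq:budget}, $\delta\le\eps$ and $\ln K\ge1$ we get
\begin{equation}\label{eq:params}
\theta\le\eps,\qquad 4\sqrt K\le\frac1p\le4\eps K,\qquad
\frac1\delta\le\eps K,\qquad 1\le d\ln^2K\le2\beta\eps^2K .
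\end{equation}
Discard the features of weight zero. Let $\mu_i=|w_i|$, and let $h_i=\phi_i$ if
$w_i>0$ and $h_i=1-\phi_i$ otherwise. Then $u$ equals $\sum_i\mu_ih_i$ up to a
constant, and naming $i$ puts $h_i$ in the pool.

Number the rounds in which \mcc\ asks for a critique as $k=1,2,\dots$, and let
$(x_k,\bar x_k)$ be their recommendations and improvements. If there are fewer
than $K$ such rounds, pad the list with rounds in which $\bar x_k=x_k$. Until
step (vi), ``round'' refers to this list. Let
$\Delta_k(i)=h_i(\bar x_k)-h_i(x_k)$, so that $i$ is a pro if and only if
$\Delta_k(i)=1$. We bound the total gain
\[
\Gamma=\sum_i\mu_i\sum_{k=1}^K\Delta_k(i)=\Gamma_{\rm heavy}+\Gamma_{\rm light},
\]
which we have split between the \emph{heavy} features, those with $\mu_i>\eps$,
and the remaining \emph{light} ones.

\medskip
(i) \emph{Named features gain little.} The recommendation maximizes
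$\sum_hv_hh$ over a set that contains the improvement. So the multiplicative
part of the update does not increase the total weight of the pool. The rest of
round $k$ adds at most $k$, and the total never exceeds $K^2$. All weights are at
least one. Suppose $h_i$ is in the pool after round $k$, and let
$\kappa=\theta/2\le1/2$. Then $\prod_{r=k+1}^l(1+\kappa\Delta_r(i))\le K^2$ for
every $l>k$. If $\Delta_r(i)$ equals $1$ in $a$ of these rounds and $-1$ in $b$ of
them, taking logarithms gives
$(\kappa-\kappa^2)a-(\kappa+\kappa^2)b\le2\ln K$. Dividing by $\kappa(1+\kappa)$
yields $(1-2\kappa)a-b\le(2\ln K)/\kappa$, that is,
\begin{equation}\label{eq:pool}
\sum_{r=k+1}^l\big(\Delta_r(i)-\theta\Delta_r(i)^+\big)\le4\sqrt K\le\frac1p
\qquad\text{for all }l>k .
\end{equation}

\medskip
(ii) \emph{Heavy features.} Whenever a heavy feature is a pro, its share is at
least $\eps$, so it is named with probability at least $\delta$. In expectation
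it is thus a pro at most $1/\delta$ times up to and including the first time it
is named. From then on \eqref{eq:pool} applies. By \eqref{eq:params},
\[
\E\,\Gamma_{\rm heavy}\le1/\delta+1/p+\theta K\le6\eps K .
\]

\medskip
(iii) \emph{A coupling for the light features.} Let $q_k(i)$ be the probability
that the rule names $i$ in round $k$, and let $Q_k$ be the set of light pros with
$q_k(i)\ge\beta\mu_i$. The light pros outside $Q_k$ have total weight less than
$\eps$. Otherwise some subset of them would have weight in $[\eps,2\eps]$. Its
share would be at least $\eps$ and its probability below $2\beta\eps=\delta$,
contradicting the definition of $\delta$.

Let $\nu$ be the distribution that gives mass $\beta\mu_i$ to each light $i$, and
the remaining mass to a dummy index whose feature is constant. Let $M=K^3+K$, and
draw $g_1,\dots,g_M$ independently from $\nu$. We generate the critique of round
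$k$ as follows. If $g_k\in Q_k$, the user names $g_k$. Otherwise she names a pro
$i$, if there is any, with probability proportional to
$q_k(i)-\beta\mu_i\one[i\in Q_k]$. This reproduces the law $q_k$. Below we only
use that \eqref{eq:pool} holds for $i=g_k$ whenever $g_k\in Q_k$.

(For a user who applies her rule only to the unnamed pros, carry out this step
for those pros. Then add the previously named light pros to $Q_k$, since they are
already in the pool. Step (ii) is unchanged.)

Let $\calF_k$ be the history up to and including $(x_k,\bar x_k)$, together with
$g_1,\dots,g_{k-1}$. It determines $Q_k$ and is independent of $g_k,\dots,g_M$.
The draws $g_{K+1},\dots,g_M$ are a ghost sample, independent of the whole
interaction. Let $\calM$ be the multiset of all $M$ draws, and let $\nu_k$ be the
empirical distribution of $g_k,\dots,g_M$. By exchangeability, the law of $g_k$
given $\calF_k$ and $\calM$ is $\nu_k$. We write $\nu(Y)$ and $\nu_k(Y)$ for the
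means of a function $Y$ under these distributions.

\medskip
(iv) \emph{Sketching the interaction.} This step combines random sparsification,
as in Maurey's method and the margin bounds of \citet{schapire98}, with a
PAC-Bayesian change of measure under an exchangeable prior~\citep{catoni07}.

The configurations realize $N\le(M+1)^d\le K^{4d}$ patterns on the features
indexed by $\calM$. A \emph{sketch} $\sigma$ flags some of the $K$ rounds and
assigns an ordered pair of these patterns to each flagged round. It specifies a
value in $\{-1,0,1\}$ for each $i\in\calM$ in each flagged round, and hence
scores $f_k^\sigma(i)\le1$ through \eqref{eq:f}. Put
$Y^\sigma_k(i)=\one[i\in Q_k]\,f^\sigma_k(i)$ and
\[
Z(\sigma)=\prod_{k=1}^K\Big(1-\tfrac12Y_k^\sigma(g_k)\Big)
\exp\Big(\tfrac12\nu_k(Y_k^\sigma)\Big)>0 .
\]
Given $\calM$ and a fixed $\sigma$, the function $Y_k^\sigma$ is determined by
$\calF_k$. The $k$-th factor therefore has conditional mean of the form
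$(1-y)e^y\le1$, and $\E[Z(\sigma)\mid\calM]\le1$.

Consider two distributions on sketches, both of which flag each round
independently with probability $p$. Under $P_0$ a flagged round receives a
uniformly random pair of patterns. Under $P_1$ a flagged round $k$ receives the
patterns of the actual pair $(x_k,\bar x_k)$. Since $P_0$ depends only on
$\calM$, we have $\E\,\E_{P_0}Z\le1$. If $\sigma$ has $|\sigma|$ flags, then
$P_1(\sigma)\le N^{2|\sigma|}P_0(\sigma)$. Hence
$\E\,\E_{P_1}[N^{-2|\sigma|}Z]\le1$, and Jensen's inequality gives
\begin{equation}\label{eq:pacbayes}
\E\,\E_{P_1}\ln Z\le2pK\cdot4d\ln K .
\end{equation}
Under $P_1$, the score $f_k^\sigma(i)$ is the score $f_k(i)$ of
\eqref{eq:f} for the actual sequence $\Delta_1(i),\dots,\Delta_K(i)$. Let
$F_k(i)=\E_zf_k(i)\in[-K,1]$. This is defined for every $i$ and depends only on
the interaction.

For $f\le1$ we have $-2\ln(1-f/2)\le e^f-1$. Indeed, the two sides agree at $0$,
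and the derivative of the right side minus the left has the sign of
$(2-f)e^f-2$, which on $(-\infty,1]$ is the sign of $f$. So \eqref{eq:pacbayes}
implies
\begin{equation}\label{eq:transfer}
\E\sum_{k=1}^K\nu_k\big(\one_{Q_k}F_k\big)\;\le\;16\,pKd\ln K+
\E\sum_{k=1}^K\one[g_k\in Q_k]\Big(\E_ze^{f_k(g_k)}-1\Big).
\end{equation}

\medskip
(v) \emph{The two sides of \eqref{eq:transfer}.} If $g_k\in Q_k$, then
\eqref{eq:pool} lets us apply Lemma~\ref{lem:score}(b) to the sequence of $g_k$.
The count $A_k(i)$ is determined by $\calF_k$, and $g_k$ has law $\nu$ given
$\calF_k$. So the last term of \eqref{eq:transfer} is at most
\[
\E\sum_{i\text{ light}}\beta\mu_i\sum_{k:\,i\in Q_k}\Big(4\theta+\frac8{pA_k(i)}\Big)
\le\beta\Big(4\theta K+\frac{16\ln K}p\Big),
\]
because $A_k(i)$ takes distinct values in $\{1,\dots,K\}$ in the inner sum.

On the left, $\nu_k$ averages over the $K^3$ ghost draws and at most $K$ other
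draws. The ghost draws are independent of the function $\one_{Q_k}F_k$, which is
bounded by $K$ in absolute value. Replacing $\nu_k$ by $\nu$ therefore changes
the expectation of each term by at most $2K\cdot K/K^3$, and that of the sum by
at most $2$. Using $F_k\le1$, step (iii) and Lemma~\ref{lem:score}(a),
\[
\sum_{k=1}^K\nu\big(\one_{Q_k}F_k\big)
\ge\beta\Big(\sum_{i\text{ light}}\mu_i\sum_{k:\,\Delta_k(i)=1}F_k(i)-\eps K\Big)
\ge\beta\Big(\frac{\Gamma_{\rm light}}2-\frac{2\ln K}p-\eps K\Big).
\]
Substituting both estimates into \eqref{eq:transfer}, and then using the value of
$p$ and \eqref{eq:params},
\begin{align*}
\E\,\Gamma_{\rm light}
&\le2\eps K+\frac{36\ln K}p+8\theta K+\frac{32\,pKd\ln K}\beta+\frac4\beta\\
&\le(2+144+8+16+8)\,\eps K=178\,\eps K .
\end{align*}
Together with step (ii), this gives $\E\,\Gamma\le184\,\eps K$.

\medskip
(vi) \emph{Back to all $T$ rounds.} The coin of round $t$ is independent of the
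past and of $(x^t,\bar x^t)$. So the expected total gain over the rounds that
start with some budget left equals $(2T/K)\,\E\,\Gamma\le368\,\eps T$. The $T$
coins show $K/2$ heads on average, so by the Chernoff bound the budget runs out
with probability at most $e^{-K/6}\le2/\sqrt K\le2\eps$. Every gain is at most
one. Hence
\[
\frac1T\,\E\sum_{t=1}^T\big(u(\bar x^t)-u(x^t)\big)\le370\,\eps ,
\]
and the bound follows from \eqref{eq:alpha}. For the proportional rule,
$\eps=\sqrt{d/K}\ln K$ satisfies \eqref{eq:budget} if it is at most one.
Otherwise the bound holds because gains are at most one. \qed

\section{Appendix B: Proof of Theorem~\ref{thm:main}(a)}

We use the experts of \citet{bendavid09}. Let $L=\Ldim(\calH)$ and $T\ge4$. For
each nonempty $W\subseteq\calH$, \citet{littlestone88} gives a predictor
$e_W:\calX\to\{0,1\}$ such that, for every $x$, the class
$\{\phi\in W:\phi(x)\ne e_W(x)\}$ is empty or has smaller Littlestone dimension
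than $W$. Set $e_\emptyset=0$.

An expert starts with $W=\calH$ and predicts with $e_W$. It is specified by at
most $L$ rounds $t$, each with a choice between $x^t$ and $\bar x^t$. After such
a round it keeps only the members of $W$ that disagree with $e_W$ at the chosen
point. We also include the complement of each expert, for a total of
$n\le2(2T+1)^L$. For every run and every $\phi\in\calH$, some expert agrees with
$\phi$ at both $x^t$ and $\bar x^t$ in all but $L$ rounds, namely the one that
updates whenever it disagrees. Its complement does the same for $1-\phi$.

The learner gives each expert weight one and recommends a maximizer of the
weighted sum of the current predictors $e^t$. It then multiplies the weight of
each expert by $1+(e^t(\bar x^t)-e^t(x^t))/\sqrt T$. The total weight never
increases. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, every expert satisfies
$\sum_t(e^t(\bar x^t)-e^t(x^t))\le\sqrt T(1+\ln n)$. Each feature and each
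complement of a feature satisfies the same bound with $2L$ added, and therefore
so does $u$. By \eqref{eq:alpha},
\[
V(T,0)\le\frac1\alpha\Big(\frac{1+\ln n}{\sqrt T}+\frac{2L}T\Big),
\]
which tends to zero. \qed

\end{document}
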